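# THE NUMBER OF LINEAR PROGRAMS IN SCAD PENALIZED QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wu and Liu (2009) compute SCAD penalized quantile regression by the Difference Convex Algorithm (DCA), which solves finitely many linear programs. We ask how many, under the conditions of their oracle theorem but uniformly over the true coefficients. For a bounded design of fixed dimension, with sample size $n$ and tuning parameter $\lambda_n$, the number is at most $(n\lambda_n)^2$ up to logarithms, with probability tending to one. The exponent 2 cannot be lowered. If $\lambda_n\ge n^{-1/2+\delta}$, there is such a model, of dimension depending only on $\delta$, that needs $(n\lambda_n)^{2-\delta}$ programs with probability $1-\delta$ for infinitely many $n$. We also determine the worst-case exponent in each fixed dimension when $\lambda_n$ is small. These examples use a continuous but oscillating error density. For median regression with standard normal errors and $\lambda_n=O(n^{-1/6})$, an unbounded design forces $(n\lambda_n^2)^{1-\delta}$ programs. In all the examples the coefficients are of order $\lambda_n$.

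*Key words and phrases:* DCA, iteration complexity, lower bound, quantile regression, SCAD.

## 1. Introduction

A nonconvex penalized estimator is, in practice, whatever its algorithm returns. For quantile regression with the SCAD penalty of Fan and Li (2001), Wu and Liu (2009) proved the oracle property and proposed to use the DCA of An and Tao (1997), started from the unpenalized fit. Each step is a linear program. They noted that the iteration is finite and found it fast in simulations. With $n$ observations and $d$ predictors, counting vertices bounds the number of steps by $O(n^d)$.

Later theory explains the speed when signals are strong. Fan, Xue and Zou (2014) showed that the closely related local linear approximation (LLA) of Zou and Li (2008), suitably initialized, converges in two steps with high probability if every nonzero coefficient exceeds $(a+1)\lambda_n$ in magnitude. Here $a$ is the second SCAD parameter. Tan, Wang and Zhou (2022) showed that logarithmically many steps give the oracle estimator for a smoothed check loss, again under a minimum signal condition. Neither result bounds the termination time for all coefficients. Pötscher and Leeb (2009) showed that this kind of nonuniformity matters for the distribution of the SCAD estimator, and we take their moving-parameter view of its computation.

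In optimization, Abbaszadehpeivasti, de Klerk and Zamani (2024) and Gratton and Toint (2026) showed that DCA can need about $\varepsilon^{-2}$ steps to reach a gradient of size $\varepsilon$. Their objectives are deterministic and freely chosen. Here the penalty is prescribed, the loss is a sum of check functions, and the responses are random. The score has sampling error of order $n^{-1/2}$, which might be expected to destroy any example that takes much shorter steps.

We show that it does not. Under Wu and Liu's conditions with a bounded design, the worst-case count is at most $(n\lambda_n)^2$ up to logarithms, and the exponent 2 is sharp as the fixed dimension increases. Since $\lambda_n$ may tend to zero slowly, the count can be nearly quadratic in $n$. To our knowledge, these are the first polynomial lower bounds for this algorithm under its statistical model. They hold along subsequences, for coefficients of order $\lambda_n$, when the limiting curvature of the loss equals the concavity of the penalty. With strictly greater curvature, the count is polylogarithmic.

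The examples use a chain in which each coordinate can advance only while the next one oscillates. This idea comes from Nesterov's Chebyshev–Rosenbrock function (Gürbüzbalaban and Overton, 2012; Jarre, 2013), and is related to the counters of Šíma and Orponen (2003). Our contribution is to realize such a chain in a quantile regression and to make it work far below the noise level.

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 constructs the examples. Section 5 discusses what remains open. Proofs are in the Supplement.

## 2. Penalized linear quantile regression and the DCA

Fix $0<\tau<1$ and $a>2$, and write $\lambda=\lambda_n$. The check function is $\rho_\tau(r)=r\{\tau-I(r<0)\}$. The SCAD penalty has $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t>0$. Wu and Liu's objective, divided by $n$, is

$$Q(\beta)=L_n(\beta)+\sum_{j=1}^dp_\lambda(|\beta_j|),\qquad L_n(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(y_i-x_i^T\beta).$$

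Write $Q=G-H$ with $G=L_n+\lambda\|\cdot\|_1$. Then $H$ is convex, $\|\nabla H\|_\infty\le\lambda$, and $\nabla H$ is Lipschitz with constant $1/(a-1)<1$. The algorithm is

$$\beta^{(0)}\in\operatorname{argmin}L_n,\qquad \beta^{(t)}\in\operatorname*{argmin}_\beta\{G(\beta)-\nabla H(\beta^{(t-1)})^T\beta\}.\tag{2.1}$$

We assume that each program returns a vertex of the arrangement of hyperplanes $x_i^T\beta=y_i$ and $\beta_j=0$. Ties may be broken by any measurable rule. Put

$$T_n=\min\{t\ge1:Q(\beta^{(t)})=Q(\beta^{(t-1)})\},\qquad\hat\beta=\beta^{(T_n)}.$$

Let $\delta_t=\|\nabla H(\beta^{(t)})-\nabla H(\beta^{(t-1)})\|$. Optimality in (2.1) and the standard inequality for convex functions with 1-Lipschitz gradient give

$$\nabla H(\beta^{(t-1)})\in\partial G(\beta^{(t)}),\qquad Q(\beta^{(t-1)})-Q(\beta^{(t)})\ge\delta_t^2/2.\tag{2.2}$$

The iterates $\beta^{(1)},\dots,\beta^{(T_n-1)}$ are distinct vertices, so $T_n$ is finite. Since $\delta_{T_n}=0$, setting $\beta^{(t)}=\hat\beta$ for $t>T_n$ is consistent with (2.1).

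## 3. Asymptotic properties

Let $y_i=x_i^T\beta^*+\epsilon_i$, with the dimension fixed. We use the conditions of Wu and Liu's Theorem 2.

(i) The errors are i.i.d. with distribution function $F$, where $F(0)=\tau$ and $F$ has a continuous positive density $f$ near zero.

(ii) The design is a deterministic sequence, and $n^{-1}\sum_{i\le n}x_ix_i^T$ tends to a positive definite matrix $\Sigma$.

(iii) $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.

We call the design bounded if $\sup_i\|x_i\|<\infty$. Unlike Wu and Liu, we let $\beta^*$ depend on $n$.

### 3.1 Upper bounds

**Theorem 1 (Upper bounds).** *Assume (i)–(iii) and a bounded design. The following hold uniformly in $\beta^*\in\mathbb R^d$, for a constant $C$.*

*(a) With probability tending to one, $T_n\le C(n\lambda_n)^2(\log n)^{3d-2}$.*

*(b) $T_n=O_p\{(\sqrt n\lambda_n)^d\log n\}$.*

*(c) If every eigenvalue of $f(0)\Sigma$ exceeds $1/(a-1)$, then $T_n\le C(\log n)^d$ with probability tending to one.*

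### 3.2 Lower bounds

Set

$$K=400^{d+1},\qquad M_n=\min\Big\{\sqrt n\lambda_n,\ (n\lambda_n/\log n)^{2/(d+3)}\Big\}.$$

**Theorem 2 (Lower bound).** *Fix $d\ge1$, a sequence $\lambda_n$ satisfying (iii), and any $\omega_n\to\infty$. There are an error distribution and a bounded design satisfying (i) and (ii), with $f(0)\Sigma=I/(a-1)$, and vectors $\beta_n^*$ with entries $-(a+o(1))\lambda_n$, such that along a subsequence*

$$P\Big(\|\beta^{(t)}-\hat\beta\|\ge\lambda_n/40\ \text{ for all }t\le M_n^d/\omega_n\Big)\ge K^{-2(d-1)}-o(1).$$

*On this event $T_n>M_n^d/\omega_n$.*

The probability can be brought close to one by adding predictors.

**Corollary 1 (The exponent 2 is sharp).** *For each $\delta\in(0,1)$ there is a dimension with the following property. If $\lambda_n\to0$ and $\lambda_n\ge n^{-1/2+\delta}$, then for some error distribution and bounded design satisfying (i) and (ii),*

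$$\sup_{\beta^*}P\{T_n\ge(n\lambda_n)^{2-\delta}\}\ge1-\delta\quad\text{for infinitely many }n.$$

**Remark 1.** Let $\lambda_n=n^{-1/2+\nu}$ with $0<\nu<1/(d+1)$. Then $M_n=n^\nu$ for large $n$. Theorems 1(b) and 2 therefore identify the worst case in dimension $d$ as $n^{\nu d}$, up to a logarithm and an arbitrarily slowly growing factor.

**Remark 2.** The steps counted in Theorem 2 are not spent on the last digits. Throughout them the iterate is at distance at least $\lambda_n/40$ from the output, which is much larger than $n^{-1/2}$. The theorem also holds for the iterated LLA with the same start. In the example all solutions lie in the open negative orthant, where the two convex subproblems agree.

### 3.3 Normal errors

Condition (ii) allows some observations of high leverage. These can replace the oscillating density used for Theorem 2.

**Theorem 3 (Normal errors).** *Let $\tau=1/2$ and $\epsilon_i\sim N(0,1)$. Assume (iii) and $\lambda_n=O(n^{-1/6})$. Fix $d\ge1$ and $\omega_n\to\infty$. There are a design with $d+1$ predictors satisfying (ii), not necessarily bounded, and vectors $\beta_n^*=O(\lambda_n)$, such that along a subsequence*

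$$P\Big(\|\beta^{(t)}-\hat\beta\|\ge\frac{\lambda_n}{10K}\ \text{ for all }t\le\frac{(n\lambda_n^2)^{d/(d+1)}}{\omega_n}\Big)\to1.$$

## 4. Construction of the examples

### 4.1 The chain

Put $u=\beta-\beta^*$. We measure coordinate $j$ on a fine scale and a coarse scale,

$$\xi_j=u_j/h_j,\qquad \zeta_j=(u_j-\bar u_j)/(mh_j),$$

where $m\to\infty$ and $\bar u$ is a center to be chosen. Let $\gamma=1/100$ and $S(z)=K\sin(z/K)$. Given cutoff values $\chi_1,\dots,\chi_{d-1}\in[0,1]$, with $\chi_0=\chi_d=0$, define

$$D_j=\chi_{j-1}S'(\zeta_j)\cos\xi_{j-1}-\zeta_j,\qquad P_j=\chi_j\sin\xi_j\,\{\chi_j\cos\xi_j-S(\zeta_{j+1})\}.$$

In both examples the DCA will obey

$$\xi_j^t-\xi_j^{t-1}=m(\zeta_j^t-\zeta_j^{t-1})=\eta_j(\gamma D_j^t+P_j^t+R_j^t).\tag{4.1}$$

The superscript $t$ means evaluation at $\beta^{(t)}$, the step sizes $\eta_j$ tend to zero, and $R_j^t$ is a remainder.

Informally, (4.1) descends the valley $\zeta_{j+1}=\cos\xi_j$. A unit change in $\zeta_j$ then requires order $m$ oscillations of $\zeta_{j+1}$. Because $S$ is periodic, there is a lattice of possible centers $\bar u$, and the sampling error will only select among them.

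### 4.2 A bounded design

Let $\eta\to0$ so slowly that $m=\eta^2M_n\to\infty$ and $\eta^{2d-1}\omega_n\to\infty$. Set $\eta_j=\eta$ and

$$h_j=\frac\lambda m(\gamma m)^{-(j-1)/2},\qquad z_j=\frac{\lambda}{16^j},\qquad\alpha=\frac1K\sqrt{\frac\gamma m},\qquad\kappa=\frac{\gamma\eta}m.$$

Let $e_1,\dots,e_d$ be the unit vectors and let $e_{d+1}=0$. The three design vectors of level $j$ are

$$e_j+\alpha e_{j+1},\qquad e_j-\alpha e_{j+1},\qquad-l_je_j,\qquad l_j=\{1+3\kappa-2\alpha^2I(j\ge2)\}^{1/2}.\tag{4.2}$$

The sum of $xx^T$ over these $3d$ vectors is $3(1+\kappa)I$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported on $[1/2,4]$ and equal to one on $[1,3]$. For $j<d$ and $t\ge0$, define

$$g_j(t)=-\tfrac32K\eta h_j\,\chi(t/z_j)\sin(t/h_j),\qquad g_j(-l_jt)=\tfrac3{2l_j}\eta h_j\,\chi(t/z_j)^2\sin(2t/h_j).$$

The function $g=\sum_{j<d}g_j$ is supported in $z_d\le|t|\le\lambda$ and satisfies $\sup|g'|=O(\eta)$.

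To obtain one model for infinitely many sample sizes, choose multiples $n_1<n_2<\cdots$ of $3d$ with $n_1$ large, $n_{k-1}\le\log n_k$ and $\lambda_{n_k}\le1/n_{k-1}$. For $n_{k-1}<i\le n_k$, let $x_i$ cycle through the vectors (4.2) defined at $n=n_k$. The corresponding functions $g^{(k)}$ have disjoint supports. With $f_0=d/(a-1)$, put

$$F(t)=\tau+f_0\Big\{t+\sum_kg^{(k)}(t)\Big\},\qquad-\tau/f_0\le t\le(1-\tau)/f_0.$$

The density is positive and continuous inside this interval. Continuity at zero follows from $\eta\to0$. Thus (i) and (ii) hold, with $f(0)=f_0$ and $\Sigma=I/d$.

### 4.3 A design for normal errors

Index the predictors by $0,1,\dots,d$. Let $\eta\to0$ so slowly that $m=\eta(\sqrt n\lambda)^{1/(d+1)}\to\infty$ and $\eta^{2d-1}\omega_n\to\infty$. Set

$$h_j=h=\frac\lambda{4Km},\qquad\alpha=\frac1{Km},\qquad\eta_j=\frac\eta m(\gamma m)^{-(j-1)},\qquad\kappa_j=\frac{\gamma\eta_j}m.$$

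Let $\psi(z)=2-\sqrt e\cos(z/h)>0$ on $[-3\lambda,3\lambda]$, and let $\Psi$ be its integral. A *group* with direction $q\in\mathbb R^d$ and weight $A$ consists of $N=\lfloor Anh\Psi/(a-1)\rfloor$ design vectors

$$h^{-1}(-2o_i/\lambda,\ q^T)^T,$$

where $o_i$ is the $i/N$ quantile of the density $\psi/\Psi$. For each $j<d$, take two groups with $q=e_j\pm\alpha e_{j+1}$ and $A=K\eta_j/2$, and one with $q=2e_j$ and $A=\eta_j/4$. The groups contain $o(n)$ observations, and over them

$$n^{-1}\sum\|x_i\|^2=O(\eta),\qquad n^{-1}\sum\|x_i\|=o(\lambda).\tag{4.3}$$

The matrix $\Lambda=\sum2Aqq^T$ is diagonal and tends to zero.

The other observations cycle through $l_je_j$, $0\le j\le d$. If $N_j$ of them use $e_j$, choose $l_j>0$ so that

$$\frac{(a-1)N_jl_j^2}{\sqrt{2\pi}\,n}=1+\kappa_j-\Lambda_{jj},\qquad\text{with }\kappa_0=\Lambda_{00}=0.\tag{4.4}$$

Use this construction at $n=n_k$ for the indices $n_{k-1}<i\le n_k$, placing the groups last. Choose $n_k$ so large that $\sum_{i\le n_{k-1}}(1+\|x_i\|)\le\log n_k$. By (4.3) and (4.4), the whole sequence satisfies (ii).

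## 5. Discussion

For bounded designs, random errors improve the vertex count $O(n^d)$ to about $(n\lambda_n)^2$. No smaller power of $n\lambda_n$ is valid in all fixed dimensions. This is a worst-case asymptotic statement with large constants, and it does not conflict with Wu and Liu's simulations. It concerns the cost of reaching the DCA output. It does not say that this output estimates $\beta^*$ better than an early iterate.

Two questions remain open. One is the exact exponent in a given dimension when $\nu>1/(d+1)$. The other is the worst case for $d\ge2$ when the design is bounded and the density is also smooth.

## Supplement

Throughout, $\ell=(\log n)/n$ and $n$ is large. The positive constants $c$ and $C$ do not depend on $n$ or $\beta^*$. Define

$$\mu(u)=\frac1n\sum_ix_i\{F(x_i^Tu)-\tau\},\qquad W(u)=\frac1n\sum_ix_i\{I(\epsilon_i\le x_i^Tu)-F(x_i^Tu)\}.$$

We use repeatedly that, if all subgradients of a convex function point strictly outward on a sphere, then all its minimizers lie inside the sphere.

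**Lemma 1.** *Assume (i) and a uniformly bounded design, which may depend on $n$. There is $r_0>0$ such that, with probability tending to one, the following hold for all $\|u\|,\|u'\|\le r_0$, all $0\le r\le r_0$, and all $v\in\partial L_n(\beta^*+u)$:*

$$\#\{i:|\epsilon_i-x_i^Tu|\le r\}\le C(nr+\log n),\tag{A.1}$$

$$\|W(u)-W(u')\|\le C\{\sqrt{\ell\|u-u'\|}+\ell\},\qquad\|v-\mu(u)-W(u)\|\le C\ell.\tag{A.2}$$

*Proof of Lemma 1.* The count in (A.1) has mean at most $Cnr$. Each coordinate of $W(u)-W(u')$ is a sum of independent centered terms bounded by $C/n$, with total variance at most $C\|u-u'\|/n$. Bernstein's inequality and a union bound give the first two inequalities on grids of mesh $1/n$, which have polynomially many points.

Enlarging $r$ by $C/n$ extends (A.1) off the grid. By (A.1), moving $u$ to the nearest grid point changes $O(\log n)$ indicators, which extends the second inequality. The third follows from (A.1) with $r=0$. □

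*Proof of Theorem 1.* Fix a positive $c_0$ below the least eigenvalue of $f(0)\Sigma$. Near zero, $\mu$ is strongly monotone with a constant larger than $c_0$. Hence (A.2) and the arithmetic–geometric mean inequality give

$$(v-v')^T(\beta-\beta')\ge\|\beta-\beta'\|\,(c_0\|\beta-\beta'\|-C\ell)\tag{A.3}$$

for subgradients $v,v'$ of $L_n$ at points $\beta,\beta'$ in a fixed small ball around $\beta^*$. The same inequality holds for $G$, since $G-L_n$ is convex.

Every iterate has a subgradient of $L_n$ of norm at most $2\sqrt d\lambda$. Also $W(0)=O_p(n^{-1/2})=o_p(\lambda)$. Apply (A.3) with $\beta'=\beta^*$, and use monotonicity of subgradients along rays. With probability tending to one, all iterates lie within $C_1\lambda$ of $\beta^*$, for a constant $C_1$. The events used so far depend only on the errors, which gives uniformity in $\beta^*$.

(a) Suppose that $\delta_t\le\ell/k$ for $k$ consecutive indices in $\{1,\dots,T_n-1\}$. By (2.2), the corresponding iterates have subgradients of $G$ within $\ell$ of one another. By (A.3), they lie in a ball of radius $C\ell$. By (A.1), only $O(\log n)$ hyperplanes meet this ball. It therefore contains at most $C_2(\log n)^d$ vertices, with $C_2$ independent of $k$.

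This is impossible for $k=\lfloor C_2(\log n)^d\rfloor+1$. So every $k$ consecutive steps before $T_n$ lower $Q$ by at least $\ell^2/(2k^2)$. Since $\beta^{(0)}$ minimizes $L_n$, the total decrease is at most $d\sup p_\lambda=d(a+1)\lambda^2/2$. Thus $T_n\le Ck^3\lambda^2/\ell^2$, which proves (a).

(b) Assign to each step $1\le t<T_n$ the least $r\in\{2^i/n:i\ge0\}$ with $\delta_t\le r$, and call $r$ its class. There are $O(\log n)$ classes, each with $r\le C\lambda$.

At most one of these iterates is zero. Fix a class $r$ and a sign vector $\sigma$ with support $\mathcal A$ of size $s\ge1$. Divide the set $\{\beta:\operatorname{sign}\beta=\sigma,\ \|\beta-\beta^*\|\le C_1\lambda\}$ into at most $C(\lambda/r)^s$ deterministic cells of diameter at most $r$. Fix a point $\bar\beta$ in one cell. Let $B=\max(1,\sup_i\|x_i\|)$ and $J=\{i:|y_i-x_i^T\bar\beta|\le Br\}$.

If $r=1/n$, the cell contains at most $|J|^s$ of the iterates, since they are distinct vertices. If $r>1/n$, it contains at most 13 of class $r$. Indeed, (2.2) and the Lipschitz property of $\nabla H$ give

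$$Q(\beta)\ge Q(\beta^{(t)})-\delta_t\|\beta-\beta^{(t)}\|-\|\beta-\beta^{(t)}\|^2/2.$$

So $Q$ falls by at most $3r^2/2$ between the first and last such visits, while each visit after the first lowers it by at least $r^2/8$.

Residuals outside $J$ keep their signs throughout the cell. By (2.2), a visit of class $r$ therefore requires

$$\Big\|\sum_{i\notin J}x_{i\mathcal A}\{I(y_i<x_i^T\bar\beta)-\tau\}+n\lambda\sigma_{\mathcal A}-n\nabla_{\mathcal A}H(\bar\beta)\Big\|\le B(2nr+|J|).\tag{A.4}$$

Esseen's (1966) inequality states that every random vector $X$ in $\mathbb R^s$ satisfies

$$\sup_wP(\|X-w\|\le\varrho)\le C_s\varrho^s\int_{\|z\|\le1/\varrho}|Ee^{\mathrm iz^TX}|\,dz.$$

Given $J$, the indicators in (A.4) are independent, with means bounded away from zero and one. If $|J|\le cn$ for a small $c$, Condition (ii) bounds the modulus of the characteristic function of the sum by $\exp(-c'n\|z\|^2)$ for $\|z\|\le1/B$. So (A.4) has conditional probability at most $C(nr+|J|)^sn^{-s/2}$. This bound is trivial if $|J|>cn$.

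The size $|J|$ is a sum of independent indicators with mean at most $Cnr$, and $nr\ge1$. Hence $E|J|^p\le C(nr)^p$ for $p\le2s$. The expected number of visits of class $r$ to the cell is thus at most $C(\sqrt nr)^s$. Summing over cells, signs and classes gives $C(\sqrt n\lambda)^d\log n$. Markov's inequality proves (b).

(c) Choose $c_0>1/(a-1)$. Since $\nabla H(\hat\beta)\in\partial G(\hat\beta)$, (A.3) gives

$$c_0\|\beta^{(t)}-\hat\beta\|\le\|\beta^{(t-1)}-\hat\beta\|/(a-1)+C\ell.$$

After $O(\log n)$ steps the iterates stay within $C\ell$ of $\hat\beta$, where there are $O\{(\log n)^d\}$ vertices. □

The next lemma is deterministic. Fix a constant $Y\ge4$. Call coordinate $j$ *regular* on a time interval if $|\zeta_j^t|\le Y$ and $|R_j^t|\le2/K$ there. The increments of $\xi_j$ are then $O(\eta_j)$. A *sweep* of coordinate $j$ is a time interval $[s,s']$ with $|\zeta_j^{s'}-\zeta_j^s|\ge1$.

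**Lemma 2.** *For large $m$ and small $\max_j\eta_j$, a solution of (4.1) has the following properties.*

*(a) If coordinate $j$ is regular on $[s,s']$, then*

$$\min(\zeta_j^s,-2)-\pi/m\le\zeta_j^{s'}\le\max(\zeta_j^s,2)+\pi/m.$$

*(b) If in addition $j<d$, $\chi_j=1$ and $|\zeta_j|\le4$ on $[s,s']$, then this interval contains at least $|\xi_j^{s'}-\xi_j^s|/(2\pi)-2$ disjoint sweeps of coordinate $j+1$.*

*(c) Suppose that, on $[s,s']$, all coordinates are regular, $\chi_1=\dots=\chi_{d-1}=1$ and $|\zeta_1|\le4$. If $|\zeta_1^{s'}-\zeta_1^s|\ge1/100$, then $s'-s\ge cm^d/\eta_d$.*

*(d) If $\xi^t=\xi^{t-1}$ and $\|R^t\|_\infty\le2/K$, then $|\zeta_1^t|\le1/400$.*

*Proof of Lemma 2.* (a) If the upper bound fails, then $\xi_j$ crosses a multiple of $\pi$ upward at a time when $\zeta_j\ge2$. At that time $P_j=o(1)$ and $D_j\le-1$. Since $2/K<\gamma/2$, the increment in (4.1) is negative, a contradiction. The lower bound is symmetric.

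(b) Here $|\gamma D_j+R_j|\le1/10$. Suppose that $\xi_j^{s'}>\xi_j^s$, and consider the successive first passage times of the levels $3\pi/4+\pi\mathbb Z$. The increment at each of them is positive, so

$$\sin\xi_j\,\{\cos\xi_j-S(\zeta_{j+1})\}>-1/10.$$

At a level congruent to $3\pi/4$ modulo $2\pi$, this gives

$$S(\zeta_{j+1})<-1/\sqrt2+\sqrt2/10+o(1)<-1/2.$$

At a level congruent to $7\pi/4$, it gives $S(\zeta_{j+1})>1/2$. As $S$ is 1-Lipschitz, two consecutive passage times bound a sweep. Pairing them proves the claim. If $\xi_j^{s'}<\xi_j^s$, apply the same argument to $-\xi_j$, noting that $P_j$ is odd in $\xi_j$.

(c) Suppose that a sweep of coordinate $j$ starts with $|\zeta_j|>3$. By (a) it moves toward zero, and from its end onward $|\zeta_j|$ stays at least $1/2$ below its starting value. Once $|\zeta_j|\le3$, part (a) keeps $|\zeta_j|\le4$. Hence, in any family of disjoint sweeps of coordinate $j$, all but the first $2Y$ satisfy $|\zeta_j|\le4$ throughout.

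For $d\ge2$, part (b) gives at least $cm$ disjoint sweeps of coordinate 2. After the first $2Y$ are discarded, each remaining sweep of a coordinate $j<d$ contains at least $m/7$ sweeps of coordinate $j+1$. By induction there are at least $cm^{d-1}$ disjoint sweeps of coordinate $d$. The increments of $\zeta_d$ are $O(\eta_d/m)$, which proves (c). For $d=1$ this last bound suffices by itself.

(d) We have $\gamma|D_j|\le|P_j|+2/K$, and $P_d=0$. If $j\ge2$ and $|D_j|\le1$, then $|\zeta_j|\le2$ and

$$|P_{j-1}|\le|D_j|+|1-S'(\zeta_j)|+|\zeta_j-S(\zeta_j)|\le|D_j|+4/K^2.$$

Thus $|D_{j-1}|\le100(|D_j|+3/K)$. Downward induction gives $|D_j|\le400^{d-j+1}/K$. Finally, $D_1=-\zeta_1$. □

*Proof of Theorem 2.* Use the model of Section 4.2 at $n=n_k$. The choice of $m$ gives

$$\sqrt n\,\eta h_1\ge1/\eta,\qquad \frac{m\ell}{\eta^2h_d}\le\eta^{d+1},\qquad\kappa\lambda=\gamma\eta h_1.\tag{A.5}$$

*Step 1: the score.* Replacing the first $n_{k-1}$ design vectors by those of the current cycle changes subgradients by $O(\ell)$. We define $W$ using this cyclic design and put $w=(a-1)W$. On $|t|\le2\lambda$, the earlier functions $g^{(i)}$ vanish and the later ones total $O(1/n)$. By Lemma 1, for $\|u\|_\infty\le\lambda$ and $v\in\partial L_n(\beta^*+u)$,

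$$(a-1)v=(1+\kappa)u+\Gamma(u)+w(u)+O(\ell),\qquad\Gamma(u)=\frac13\sum_xx\,g(x^Tu).\tag{A.6}$$

The sum is over the $3d$ vectors (4.2).

Write $W(u)=\sum_xxZ_x(x^Tu)$, where $Z_x(t)$ is $n^{-1}$ times the sum of $I(\epsilon_i\le t)-F(t)$ over the observations assigned to $x$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality, and Lemma 1 in dimension one. On an event $E_n$ of probability tending to one, (A.6) holds, $\sup|Z_x|\le(n\eta)^{-1/2}$, and

$$|Z_x(t)-Z_x(t')|\le C\{\sqrt{\ell|t-t'|}+\ell\}\qquad(|t|,|t'|\le2\lambda).$$

We work on $E_n$. All $o(\cdot)$ terms below are then uniform and have deterministic bounds.

Put $\|u\|_*=\max_j|u_j|/(mh_j)$. A vector $x$ of level $j$ has $|x^T(u-u')|\le2mh_j\|u-u'\|_*$. It enters coordinate $j$ with weight $O(1)$, and coordinate $j+1$ with weight $O(h_{j+1}/h_j)$. Thus (A.5) gives, for $\|u\|_\infty,\|u'\|_\infty\le\lambda$,

$$w(u)=o(\eta h_1),\qquad|w_j(u)-w_j(u')|\le o(\eta h_j)(1+\|u-u'\|_*).\tag{A.7}$$

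*Step 2: the center and the coefficients.* Define a map $\Pi$ as follows. Its first coordinate is $2z_1$. For $j\ge2$, $\Pi_j(u)$ is a point of the lattice $Kmh_j(\pi/2+2\pi\mathbb Z)$ nearest to $2z_j-w_j(u)/\kappa$. Since $\kappa mh_j=\gamma\eta h_j$, (A.7) gives $\Pi_j(u)=2z_j+o(\lambda)$ and

$$\|\Pi(u)-\Pi(u')\|_*\le2\pi K+o(1)(1+\|u-u'\|_*).$$

So some term $\bar u$ of the sequence $\Pi(0),\Pi(\Pi(0)),\dots$ satisfies $\|\Pi(\bar u)-\bar u\|_*\le7K$. Take the first such term. It depends only on the errors, and

$$|2\kappa z_j-\kappa\bar u_j-w_j(\bar u)|\le(7+\pi)\gamma K\eta h_j\le K\eta h_j/2\qquad(j\ge2).$$

Set $\beta_j^*=-a\lambda+b_j$, where $b_j=2\kappa z_j+\eta h_j\theta_j$ and $\theta_1=0$. Suppose for the moment that $\theta_2,\dots,\theta_d$ are independent and uniform on $[-K,K]$. For each realization in $E_n$, the event

$$|b_j-\kappa\bar u_j-w_j(\bar u)|\le\eta h_j/K\qquad(2\le j\le d)\tag{A.8}$$

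has probability $K^{-2(d-1)}$. By Fubini's theorem, there is a deterministic $\theta$ for which $E_n$ and (A.8) hold together with probability at least $K^{-2(d-1)}P(E_n)$. Fix this $\theta$ and assume both events. Note that $b_j=2\kappa z_j\{1+o(1)\}$ is of exact order $\eta h_1$.

*Step 3: the recursion.* Let $\mathcal B=\prod_j[-z_d,6z_j]$, and let $\chi_j=\chi(u_j/z_j)$ for $1\le j<d$. Take $u\in\mathcal B$ and $x$ of level $j$. Then $g_i(x^Tu)=0$ for $i<j$, and $g_i(x^Tu)=o(\eta h_j)$ for $i>j$. The first two vectors in (4.2) meet the support of $g_j$ only on the positive axis, and the third only on the negative axis. Moreover, for $j<d$,

$$\chi\Big(\frac{u_j\pm\alpha u_{j+1}}{z_j}\Big)=\chi_j+o(1),\qquad\frac{\alpha u_{j+1}}{h_j}\equiv\frac\pi2+\frac{\zeta_{j+1}}K\pmod{2\pi},\qquad\alpha Kh_j=\gamma h_{j+1}.$$

The addition formulas for the sine now yield, on $\mathcal B$,

$$-\kappa(u_j-\bar u_j)-\Gamma_j(u)=\eta h_j\{\gamma D_j+P_j+o(1)\}.\tag{A.9}$$

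We claim that $-b_j\le u_j^t\le5z_j$ for all $t$ and $j$. Since $\Gamma$ vanishes on $\|u\|_\infty\le z_d$, (A.6) gives $u^0=o(\eta h_1)$. So the claim holds at $t=0$.

Assume it at time $t-1$. Then $-a\lambda\le\beta_j^{(t-1)}\le-\lambda$. On the negative orthant, the objective in (2.1) equals

$$L_n(\beta)-(b+u^{t-1})^T\beta/(a-1).$$

For $\|u\|_\infty\le\lambda$, its subgradients multiplied by $a-1$ equal $u-u^{t-1}+O(\eta h_1)$. Hence every solution satisfies $u^t-u^{t-1}=O(\eta h_1)=o(\lambda)$. In particular $u^t\in\mathcal B$, and

$$u^t-u^{t-1}=b-\kappa u^t-\Gamma(u^t)-w(u^t)+O(\ell).\tag{A.10}$$

If $u_j^t<0$ or $u_j^t>5z_j$, then $\chi_j=0$. The $j$th coordinate of (A.10) is then $\kappa(2z_j-u_j^t)+o(\kappa\lambda)$, which is positive in the first case and negative in the second. This proves the claim.

Combining (A.7)–(A.10), we obtain (4.1) with

$$R_1^t=o(1),\qquad|R_j^t|\le1/K+o(1)(1+\|\zeta^t\|_\infty).\tag{A.11}$$

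Also $|\zeta_1^t|\le1$, so coordinate 1 is always regular.

*Step 4: the count.* By (4.1) and (A.11),

$$(1+\kappa/2)\|\zeta^t\|_\infty\le\|\zeta^{t-1}\|_\infty+C\kappa.$$

Initially $\|\zeta^0\|_\infty\le Cm^{(d-1)/2}$. Hence there are a constant $Y$ and a time $t_0=O(m\log m/\eta)$ such that $\|\zeta^t\|_\infty\le Y$ for $t\ge t_0$. From then on every coordinate is regular. Also $\chi_j=1$ for $2\le j<d$, because $u_j^t=2z_j+o(\lambda)$. For $d=1$ we may take $t_0=0$.

Apply Lemma 2(d) at a time beyond both $t_0$ and $T_n$. It shows that the final value of $u_1$ is within $\lambda/400$ of $2z_1$. So there are first times $t_1$ and $t_2$ at which $u_1$ reaches $1.25z_1$ and $1.5z_1$, respectively.

We check that $t_1\ge t_0$ when $d\ge2$. There is an interval ending at $t_1$ on which $u_1\in[z_1,3z_1]$ and over which $u_1$ rises by at least $z_1/5$. By Lemma 2(b), it contains at least $cm$ disjoint sweeps of coordinate 2. The increments of $u_2$ are $O(\eta h_1)$, so each sweep lasts at least $cmh_2/(\eta h_1)\ge c\sqrt m/\eta$ steps. Thus $t_1\ge cm^{3/2}/\eta>t_0$.

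Similarly, $[t_1,t_2]$ contains an interval on which $u_1\in[z_1,3z_1]$ and over which $\zeta_1$ rises by at least $z_1/(5\lambda)=1/80$. Lemma 2(c) gives

$$t_2\ge cm^d/\eta=c\eta^{2d-1}M_n^d>M_n^d/\omega_n.$$

Before time $t_2$, the first coordinate differs from its final value by at least $z_1/2-\lambda/400>\lambda/40$. □

*Proof of Corollary 1.* Take $d\ge6/\delta$ and $\omega_n=\log n$. For large $n$ we have $M_n=(n\lambda/\log n)^{2/(d+3)}$, and so $M_n^d/\omega_n\ge(n\lambda)^{2-\delta}$.

Use $N$ copies of the vectors (4.2) on disjoint blocks of $d$ coordinates, and let the design cycle through all $3Nd$ vectors. Take each $n_k$ divisible by $3Nd$, and set $f_0=Nd/(a-1)$. Then (A.6) holds in each block, and the programs (2.1) separate across blocks. The preceding proof therefore applies to each block.

The successful events of different blocks involve disjoint sets of errors, so they are independent. At least one occurs with probability at least $1-(1-K^{-2(d-1)})^N-o(1)$. This exceeds $1-\delta$ for a large $N$ depending only on $\delta$. □

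*Proof of Theorem 3.* Use the design of Section 4.3 at $n=n_k$, and note that $\eta_dh\ge c\eta^{-d}n^{-1/2}$. Take $\chi_1=\dots=\chi_{d-1}=1$, $\bar u_1=mh$, and $\bar u_j=\pi Kmh/2=\pi\lambda/8$ for $j\ge2$. Put

$$\beta_0^*=-\lambda/2,\qquad\beta_j^*=-a\lambda+b_j,\qquad b_j=\kappa_j\bar u_j\quad(j\ge1).$$

We first compute the score on $\mathcal U=\{u:u_0=\lambda/2,\ \|u\|_\infty\le\lambda\}$, where the coefficient $\beta_0$ is zero.

On $\mathcal U$, an observation in a group with direction $q$ has $x_i^Tu=(q^Tu-o_i)/h$. Let $\Phi$ be the standard normal distribution function. For $|t|\le2\lambda$,

$$\int_{-3\lambda}^{3\lambda}\Big\{\Phi\Big(\frac{t-z}h\Big)-\frac12\Big\}\psi(z)\,dz=2t-h\sin(t/h)+O(\lambda e^{-m}).$$

Indeed, the left side vanishes at $t=0$ by symmetry. Its derivative is $2-\cos(t/h)$ up to a Gaussian tail, because $E\cos(\theta+\epsilon_1)=e^{-1/2}\cos\theta$.

The empirical distribution function of the $o_i$ is within $1/N$ of that of $\psi/\Psi$. So the mean contribution of the group to coordinates $1,\dots,d$ of $(a-1)\partial L_n$ is

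$$Aq\{2q^Tu-h\sin(q^Tu/h)\}+O\{1/(nh)+A\lambda e^{-m}\}.$$

The remainder is $o(\eta_dh)$. The cyclic observations contribute linearly, with the coefficients (4.4), up to $O(\lambda^3)=O(n^{-1/2})$. Observations from earlier stages contribute $O(\ell)$.

For independent real variables $X_1,\dots,X_N$, symmetrization and Doob's maximal inequality give

$$E\sup_t\Big|\sum_i\{I(X_i\le t)-P(X_i\le t)\}\Big|\le C\sqrt N.$$

Apply this to $h\epsilon_i+o_i$ in each group, and to the errors assigned to each $l_je_j$. By (4.3), the random part of the score in coordinates $j\ge1$ is $O_p(n^{-1/2})$, uniformly on $\mathcal U$. Almost surely, zero residuals add only $O\{1/(nh)\}$. Also $u^0=O_p(n^{-1/2})$, by the root-$n$ consistency of median regression under (i) and (ii) (Pollard, 1991).

Sum over the groups, using $\eta_j/m=\gamma\eta_{j+1}$. With probability tending to one, $u^0=o(\eta_dh)$ and every $v\in\partial L_n(\beta^*+u)$ with $u\in\mathcal U$ satisfies

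$$(a-1)v_j=u_j+b_j-\eta_jh(\gamma D_j+P_j)+o(\eta_dh)\qquad(j\ge1).\tag{A.12}$$

By the second bound in (4.3), we may also assume that $(a-1)v_0=\lambda/2+o(\lambda)$. In particular $|v_0|<\lambda$.

We show by induction that $|\beta_0^{(t)}|\le\lambda$, and that $u_j^t\ge-b_j$ and $\zeta_j^t\le3$ for $j\ge1$. This holds at $t=0$, since $b_j\ge\gamma\eta_dh$. Assume it up to time $t-1$, so that $u_j^{t-1}<\lambda/2$ for $j\ge1$.

By (A.12), the minimizers of (2.1) subject to $\beta_0=0$ satisfy $u_j=u_j^{t-1}+o(h)$ for $j\ge1$. The program penalizes $\beta_0$ by $\lambda|\beta_0|$, and $|v_0|<\lambda$. These points are therefore exactly the unrestricted minimizers. Their optimality equations are (4.1) with $R_j^t=o(1)$.

Lemma 2(a) gives $\zeta_j^t\le3$. If $u_j^t<0$, then $\xi_j^t=o(1)$, so $P_j^t=o(1)$ while $D_j^t\ge1$. The increment is then positive, and $u_j^t\ge-b_j$. This completes the induction. All coordinates are thus regular, with $Y=2K$, and $|\zeta_1^t|\le3$.

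Initially $\zeta_1=-1+o(1)$, and by Lemma 2(d) its final value is within $1/400$ of zero. By Lemma 2(c), the time needed to reach $-1/2$ is at least

$$cm^d/\eta_d\ge c\,\eta^{2d-1}(n\lambda^2)^{d/(d+1)}>(n\lambda^2)^{d/(d+1)}/\omega_n.$$

Until then, the distance from $\hat\beta$ is at least $0.49mh>\lambda/(10K)$. □
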